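# Probabilities of Actual Causation: Bounds and Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

An event can cause an outcome that would have occurred without it, by preempting another cause. The probability of necessity misses such cases, while the Halpern–Pearl notion of actual cause covers them. We study what frequency data reveal about the probability of actual causation in multi-stage processes of binary events. Our main result is that, in every causal Bayesian network, one explicit structural model minimizes this probability for all causes, outcomes and evidence at once. The sharp lower bound is therefore determined by the local excess risk ratios of the network, with no assumption on functional form. Under monotonicity, we give a necessary and sufficient graphical condition for this bound to be the exact value. Under arbitrary confounding, we derive sharp lower and upper bounds from combined experimental and nonexperimental data. The network bound takes linear time to compute at bounded treewidth, where the corresponding bound on the probability of necessity is NP-hard.

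## 1 Introduction

A drug can kill a patient who would have died anyway, for instance because the patient would otherwise have taken an equally dangerous substitute. The drug is then a cause of death, though not a necessary one. [Tian and Pearl, 2000] determined exactly what data say about necessary and sufficient causation between two binary variables. They closed by observing that these notions are inadequate for processes with several stages, and pointed to the emerging theory of *actual causation* [Halpern and Pearl, 2005]. That theory decides whether $x$ caused $y$ when the structural equations and the individual's circumstances are known. In practice one usually has only frequencies.

This paper asks what frequencies say about the *probability of actual causation* (PAC). The quantity goes back to [Pearl, 2000, chapter 10], and we use it with the definition of actual cause in [Halpern, 2015]. It looks harder than the probability of necessity (PN), since it involves a union over exponentially many counterfactual worlds. It turns out to be better behaved. In any causal Bayesian network of binary variables, the sharp lower bound requires no optimization: a single threshold model attains it, whatever the query and however incomplete the evidence (Theorem 2). Under monotonicity, a simple graphical test decides whether PAC is identifiable (Theorem 4), and the test is passed in preemption problems where PN is not identifiable. With no assumption beyond causal order, two recursions give sharp bounds on both sides (Theorem 1). For two variables these results reduce to those of Tian and Pearl on PN.

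Earlier work on multi-stage problems concerns but-for counterfactuals. It includes bounds that use mediators and covariates [Mueller et al., 2022, Dawid et al., 2024] and identification under monotonicity [Lu et al., 2023, Maiti et al., 2025]. The closest result is [Zhou and Sun, 2026]. For a fully observed case in a Bayesian network, they express sharp but-for bounds as a multilinear optimization. They show that the monotone model attains the lower bound when all conditional probabilities are increasing and all observed values equal one, and they leave partial observation open. General polynomial programs [Zhang et al., 2022] can encode any counterfactual event in a small model, but give no formula or criterion. Probabilistic work on actual causation has concentrated on definitions and on computation in a given model [Fenton-Glynn, 2017, Urbaniak et al., 2026]. We know of no earlier sharp bounds or identification criterion for PAC in general networks.

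## 2 Probability of Actual Causation: Definitions

A causal model has binary variables $V_0,\dots,V_n$, listed in causal order, and a diagram $G$ in which $pa_i$ is the set of parents of $V_i$. We identify variables with their indices. Each individual has *response functions* $R_0,\dots,R_n$, with $V_i=R_i(V_{pa_i})$, and the model specifies their joint distribution. An intervention replaces some of these functions by constants. We write $P_{z_S}$ for the distribution obtained by setting the variables in $S$ to $z_S$.

A *record* $v$ assigns a value to every variable. Its values at $X$ and $Y$ are written $x$ and $y$, and a prime denotes the opposite value.

**Definition 1** (*Actual cause* [Halpern, 2015])
*Consider an individual with record $v$. A set $\mathbf X$ not containing $Y$ passes the contingency test if some setting of $\mathbf X$ yields $Y=y'$ while some set $W$ of other variables is held at its recorded values. The recorded value of $\mathbf X$ is an actual cause of $y$ if $\mathbf X$ passes the test and no proper subset does.*

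**Definition 2** (*Probability of actual causation (PAC)*)
*Let the evidence $e$ be a set of records with $P(e)>0$. Then*

$$PAC(e)\triangleq P(\mathbf X\text{ contains an actual cause of the value taken by }Y\mid V\in e). \tag{1}$$

Except in Lemma 1 and Theorem 2, $\mathbf X$ is a single variable $X$. With two variables, $PAC(x,y)$ is PN and $PAC(x',y')$ is the probability of sufficiency. In general, the choice $W=\emptyset$ shows that $PAC(v)\ge PN(v)\triangleq P(y'_{x'}\mid v)$. A single-variable cause under Definition 1 is also a cause under both earlier Halpern–Pearl definitions [Halpern, 2015, Theorem 2.3], so our lower bounds are valid for those as well.

Fix a record $v$. For $A\subseteq pa_i$, let $v^A$ be the recorded values of $pa_i$ with those in $A$ reversed. The *flip family* of $i$ lists the changes to which it would respond:

$$F_i\triangleq\{A\subseteq pa_i: R_i(v^A)\ne v_i\}.$$

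An individual has record $v$ exactly when no $F_i$ contains $\emptyset$.

**Lemma 1** *For an individual with record $v$, the set $\mathbf X$ contains an actual cause of $y$ iff there is a set $D$, called a witness, such that*

$$Y\in D\quad\text{and}\quad D\cap pa_i\in F_i\ \text{ for all } i\in D\setminus\mathbf X. \tag{2}$$

*Proof.* Suppose a subset of $\mathbf X$ passes the test. Let $D$ be the set of variables that differ from $v$ under the successful intervention. Members of $D\setminus\mathbf X$ were neither set nor held, so they obey their own equations, which gives (2).

Conversely, given $D$, reverse the variables in $\mathbf X\cap D$ and hold all variables outside $D$ at their recorded values. By induction along the causal order, every member of $D$ is reversed. So $\mathbf X$ passes the test, and a minimal passing subset is an actual cause. ∎

Two features of (2) drive the analysis. Enlarging a flip family never destroys a witness, and a witness consults each family at only one set. But-for causation lacks the first feature, since an extra response can activate a backup cause.

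## 3 Bounds and Conditions of Identification

A bound is *sharp* if it is attained by some model that satisfies the stated assumptions and reproduces the data. We assume throughout that at least one such model exists.

### 3.1 Bounds with no assumptions

Let $X=V_0$ and $Y=V_n$. Every variable may depend on all earlier ones, and the response functions may be dependent in any way. The data are $P$ and the experimental distributions $P_{z_S}$.

Imagine setting $X$ to $x'$ and then proceeding stage by stage, noting the value $t_k$ that $V_k$ is about to take and setting it to $z_k$. A *run* of length $i$ is a sequence $g=(t_1,z_1,\dots,t_{i-1},z_{i-1},t_i)$. Define

$$E_g\triangleq\{X=x,\ R_k(x',z_1,\dots,z_{k-1})=t_k\text{ for }1\le k\le i\},\qquad q(g)\triangleq P(E_g).$$

Ordinary experiments determine $q$. Put $z_0=x'$, $z_i=t_i$ and $N=\{0\}\cup\{1\le k\le i:t_k\neq z_k\}$. For $k\in N$, write the indicator of $R_k\ne z_k$ as one minus that of $R_k=z_k$. Expanding the product, as in [Tian et al., 2006], gives

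$$q(g)=\sum_{S\subseteq N}(-1)^{|N\setminus S|}\,P_{z_S}(V_k=z_k\text{ for all }k\le i,\ k\notin S). \tag{3}$$

For a run of length $n$, let $\ell(g)=u(g)=q(g)$ if $t_n=y'$, and $\ell(g)=u(g)=0$ otherwise. For a run of length $i<n$, the admissible settings of $V_i$ form the set $Z(g)=\{t_i,v_i\}$, since the variable is either left alone or held. Define

$$\ell(g)=\max_{z\in Z(g)}\sum_t\ell(g,z,t),\qquad u(g)=\min\Big\{q(g),\ \sum_{z\in Z(g)}\sum_t u(g,z,t)\Big\}. \tag{4}$$

Finally, let $\ell=\sum_t\ell(t)$ and $u=\sum_t u(t)$, summing over the two runs of length one.

**Theorem 1** *For every record $v$ with $P(v)>0$, the following bounds are sharp:*

$$\max\Big\{0,\ \frac{\ell-P(x)+P(v)}{P(v)}\Big\}\le PAC(v)\le\min\Big\{1,\ \frac{u}{P(v)}\Big\}. \tag{5}$$

*Proof.* Let $C_g\subseteq E_g$ be the event that $g$ can be completed by admissible settings to a run ending in $y'$. For a run of length less than $n$,

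$$C_g=\bigcup_{z\in Z(g)}\bigcup_t C_{(g,z,t)},$$

and the inner union is disjoint. Backward induction gives $\ell(g)\le P(C_g)\le u(g)$. Hence $C=\bigcup_tC_{(t)}$ satisfies $\ell\le P(C)\le u$. Among individuals with record $v$, the event $C$ is actual causation. Both $C$ and $\{V=v\}$ lie in $\{X=x\}$, so the Fréchet inequalities give (5).

For sharpness, view the response values $R_k(z_0,\dots,z_{k-1})$ as labels on a binary tree whose branches are the settings. For each run $g$ we construct a measure of mass $q(g)$ on the labels below $g$. It will give every extension $g'$ of $g$ the mass $q(g')$, and give $C_g$ the mass $\ell(g)$ (or $u(g)$, for the upper bound).

At length $n$ there is nothing to construct. At a smaller length, fix $z\in\{0,1\}$ and add the measures of the runs $(g,z,t)$ over $t$, with $t$ as the next label. This gives a measure on the subtree below $z$, of mass $\sum_tq(g,z,t)=q(g)$. The subtrees for $z=0$ and $z=1$ have no label in common, so their measures can be coupled in any way. If $Z(g)$ has one element, any coupling will do. Otherwise, make the two success events nested (for $\ell$) or make them overlap as little as possible (for $u$). This yields (4).

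At the top we obtain a measure of mass $P(x)$ on the subtree below $x'$. Take from any compatible model the measure on the subtree below $x$, restricted to $X=x$. Couple the two so that $C$ and $\{V=v\}$ overlap as little, or as much, as possible. Leave the individuals with $X=x'$ as they are in the compatible model.

Every datum is the probability of an event involving only $R_0$ and the labels along one branch. All the data are therefore reproduced, and the chosen bound is attained. ∎

For $n=1$ we have $\ell=u=P(y'_{x'})-P(x',y')$, and (5) becomes Eq. (17) of [Tian and Pearl, 2000]. In general, $\ell/P(x)$ is the success rate, among the exposed, of the best *sequential* strategy for reversing $Y$. Section 5 shows that a fixed set $W$ is not enough.

Partial evidence $e\subseteq\{X=x\}$ is handled in the same way. Call a nonnegative function $f$ on runs a *flow* if $f(g)=\sum_tf(g,z,t)$ for both values of $z$. Let $\ell_v(f)$ and $u_v(f)$ be the results of the recursions for record $v$, with $f$ in place of $q$. The sharp bounds on $P(e)PAC(e)$ are

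$$\min\sum_{v\in e}\ell_v(f_v)\qquad\text{and}\qquad\max\sum_{v\in e}u_v(f_v),$$

taken over all decompositions of $q$ into flows $f_v$ of total mass $P(v)$, one for each record with $X=x$. Indeed, every model supplies such flows through $f_v(g)=P(E_g,V=v)$. Conversely, every decomposition is realized by applying the construction above to each $f_v$. These are linear programs with $O(8^n)$ variables, which is polynomial in the size of the data.

### 3.2 Bounds under exogeneity

**Definition 3** (*Exogeneity*)
*A model with positive $P$ is exogenous if, for all $S$ and $z$,*

$$P_{z_S}(z)=\prod_{k\notin S}P(z_k\mid z_0,\dots,z_{k-1}).$$

This is the sequential no-confounding condition of [Robins, 1986]. It reduces (3) to

$$q(g)=P(x)\prod_{k=1}^iP(t_k\mid x',z_1,\dots,z_{k-1}),$$

so (5) can be computed from nonexperimental data alone. The bounds remain sharp, because the extremal models reproduce every experiment and are therefore exogenous.

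### 3.3 Bounds under strong exogeneity

From now on $G$ is an arbitrary acyclic diagram, and $X$ and $Y$ may lie anywhere in it.

**Definition 4** (*Strong exogeneity*)
*A model is strongly exogenous if $R_0,\dots,R_n$ are mutually independent.*

Such a model induces a causal Bayesian network, with *tables* $p_i(z)=P(R_i(z)=1)$. The tables determine all experimental and nonexperimental distributions, and we take them as known. When $P$ is positive they are the conditional probabilities $P(V_i=1\mid V_{pa_i}=z)$. The tables do not determine the dependence among the values of a single $R_i$, on which PAC depends.

Write $P(v_i\mid z)$ for the table entry of the value $v_i$. For a record $v$, define the *local excess risk ratios*

$$\rho_i(A)\triangleq\max\Big\{0,\ 1-\frac{P(v_i\mid v^A)}{P(v_i\mid v^\emptyset)}\Big\},\qquad A\subseteq pa_i. \tag{6}$$

**Definition 5** (*Threshold model*)
*The threshold model $M^*$ of the given tables has $R_i(z)=1$ iff $\Theta_i\le p_i(z)$, where the $\Theta_i$ are independent and uniform on $[0,1]$.*

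**Theorem 2** (*The least causal model*)
*Let $M$ be any strongly exogenous model, and let $M^*$ be the threshold model of its tables. For every set $\mathbf X$, every outcome $Y\notin\mathbf X$ and every evidence $e$,*

$$PAC_M(e)\ \ge\ PAC_{M^*}(e)\ =\ L(e)\triangleq\sum_{v\in e}P(v\mid e)\,L(v), \tag{7}$$

*where, with $T_0,\dots,T_n$ independent and uniform on $[0,1]$,*

$$L(v)=P\big(\text{some }D\ni Y\text{ has }T_i<\rho_i(D\cap pa_i)\text{ for all }i\in D\setminus\mathbf X\big). \tag{8}$$

*Thus $L(e)$ is the sharp lower bound, and one model attains all these bounds simultaneously.*

*Proof.* Fix $v$ with $P(v)>0$. The event $V=v$ is the intersection of the independent events $R_i(v^\emptyset)=v_i$. Hence the flip families remain independent given $V=v$, and

$$P(A\notin F_i\mid v)=\frac{P\big(R_i(v^A)=v_i,\ R_i(v^\emptyset)=v_i\big)}{P(v_i\mid v^\emptyset)}\le\frac{P(v_i\mid v^A)}{P(v_i\mid v^\emptyset)}.$$

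So $P(A\in F_i\mid v)\ge\rho_i(A)$. For every collection $\mathcal A$ of subsets of $pa_i$, it follows that

$$P(F_i\cap\mathcal A\ne\emptyset\mid v)\ \ge\ \max_{A\in\mathcal A}\rho_i(A), \tag{9}$$

where an empty maximum is zero.

Now consider $M^*$. Put $\Theta_i'=\Theta_i$ if $v_i=1$, and $\Theta_i'=1-\Theta_i$ if $v_i=0$. Almost surely, $R_i(z)=v_i$ iff $\Theta'_i\le P(v_i\mid z)$. Given $V=v$, the variables $T_i=1-\Theta_i'/P(v_i\mid v^\emptyset)$ are independent and uniform, and

$$F_i=\{A:T_i<\rho_i(A)\}.$$

Lemma 1 now gives $PAC_{M^*}(v)=L(v)$. Moreover, $M^*$ satisfies (9) with equality for every $\mathcal A$.

We pass from $M$ to $M^*$ by replacing the conditional laws of the flip families one at a time, keeping the families independent. It suffices to show that no replacement increases the probability that a witness exists. Families of variables in $\mathbf X$ do not occur in (2), so let $i\notin\mathbf X$, and condition on all $F_j$ with $j\ne i$.

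Let $\mathcal D$ be the collection of sets that satisfy (2) except possibly at $i$. If some member of $\mathcal D$ omits $i$, a witness exists whatever $F_i$ is. Otherwise a witness exists iff $F_i$ meets

$$\mathcal A=\{D\cap pa_i:D\in\mathcal D\}.$$

This collection depends only on the other families. By (9) and the independence of $F_i$ from those families, the threshold law minimizes the probability of meeting it.

Thus $PAC_M(v)\ge PAC_{M^*}(v)$. The model $M^*$ does not depend on $v$, and it has the same distribution of records as $M$. Averaging over $v\in e$ gives (7). ∎

No monotonicity is assumed, either of the model or of its tables. The proof also never uses the form of the requirement $Y\in D$. It applies to any restriction on $D$ that depends only on the record. This covers Boolean combinations of outcomes, and the requirement that the witness world be at least as normal as the actual one [Halpern and Hitchcock, 2015].

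Two ingredients are familiar from other settings. Nested sets minimize the expectation of a submodular function with given marginals [Lovász, 1983], and independent thresholds are the standard model of influence propagation [Kempe et al., 2003]. The point here is that actual causation has the required form in each mechanism separately.

#### 3.3.1 Self-selected exposure

The exposure itself may be confounded. Let $X=V_0$, and assume only that $R_1,\dots,R_n$ are independent *given* $X=x$. Theorem 2 then applies within that subpopulation, for any evidence that includes $x$. It remains sharp, since substituting the threshold model there changes no experimental or nonexperimental probability.

The required tables are the conditional probabilities of two distributions on $V_1,\dots,V_n$, which we assume positive:

$$P(\,\cdot\mid x)\qquad\text{and}\qquad\frac{P_{x'}(\cdot)-P(x',\cdot)}{P(x)}.$$

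By consistency, the second is the distribution that the exposed would have had without exposure. One observational study and one experiment on $X$ therefore suffice. For $n=1$ the independence assumption is empty, and $\rho_Y(\{X\})$ is the positive part of the corrected excess risk ratio of [Tian and Pearl, 2000, Eq. (38)].

#### 3.3.2 Holding links fixed

Definition 1 holds a variable fixed for all its children at once. One may instead allow each link to be held separately, in the spirit of Pearl's causal beams and of the interpolated variables of [Hitchcock, 2001]. Formally, insert a copy of $V_j$ on every edge $j\to i$, and let $PAC^\circ$ be PAC in the subdivided model.

For a set $H$ of variables and functions $r_i$ with values in $[0,1]$, define

$$\Pi_H[r]\triangleq\sum_{\{X,Y\}\subseteq D\subseteq H}\ \prod_{i\in D\setminus\{X\}}r_i(D\cap pa_i)\prod_{i\in H\setminus D}\big(1-r_i(D\cap pa_i)\big). \tag{10}$$

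This is an ordinary marginal probability in a Bayesian network. Switch $X$ on, and let each other $i\in H$ switch on with probability $r_i(A)$, where $A$ is the set of its parents that are on. Then $\Pi_H[r]$ is the probability that $Y$ ends up on.

**Corollary 1** *Under strong exogeneity, the sharp lower bound on $PAC^\circ(v)$ is $\Pi_V[\bar\rho]$, where $\bar\rho_i(A)=\max_{B\subseteq A}\rho_i(B)$.*

*Proof.* Apply Theorem 2 to the subdivided diagram. Each variable can now be shown any subset of its reversed parents, so the condition in (8) becomes $T_i<\bar\rho_i(D\cap pa_i)$. Since $\bar\rho_i$ is increasing, there is a largest set satisfying these conditions. It is built by starting from $X$ and admitting, in causal order, every variable that qualifies. It contains $Y$ with probability $\Pi_V[\bar\rho]$. ∎

#### 3.3.3 Unrecorded variables

Actual causation depends on which variables are modeled [Halpern, 2016]. A *refinement* of a model adds variables, possibly with additional random inputs, without changing the behavior of the original variables under any intervention on them. The lower bound survives refinement, and no upper bound does.

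**Theorem 3** *Suppose $G$ has a directed path from $X$ to $Y$. Over all refinements of strongly exogenous models with the given tables, the values of $PAC(e)$ fill exactly the interval $[L(e),1]$.*

*Proof.* An intervention that passes the contingency test still passes it in a refinement. So $PAC(e)\ge L(e)$.

For the converse, start from $M^*$ and a shortest path from $X$ to $Y$. For each edge $j\to i$ on the path, add a copy $K_i$ of $V_j$ and an independent coin with success probability $\lambda$. If the coin succeeds and $K_i\ne V_j$, let $V_i$ be the opposite of $R_i$ evaluated with $K_i$ in place of $V_j$. Otherwise leave its equation unchanged. Interventions on the original variables preserve $K_i=V_j$, so this is a refinement.

At $\lambda=0$, PAC equals $L(e)$. At $\lambda=1$, reverse $X$ and hold all copies and all variables off the path. A shortest path has no shortcuts, so each variable on it is reversed in turn, and PAC equals 1. Continuity in $\lambda$ gives the intermediate values. ∎

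### 3.4 Identifiability under monotonicity and exogeneity

**Definition 6** (*Monotonicity*)
*Let each edge of $G$ be positive, negative or unsigned. A model is monotonic if, for every individual, $R_i$ is nondecreasing in each parent joined to it by a positive edge and nonincreasing in each parent joined to it by a negative edge.*

Given a record $v$, a signed edge $j\to i$ is *supporting* if it is positive with $v_j=v_i$, or negative with $v_j\ne v_i$. Any other signed edge is *opposing*. Reversing a supporting parent can only move $V_i$ away from $v_i$. Reversing an opposing parent can only move it toward $v_i$.

Let $H(v)$ be the set of variables that lie on directed paths from $X$ to $Y$ with no opposing edge. Call $v$ *concordant* if every edge with both ends in $H(v)$ is supporting. We say that $PAC(e)$ is *identifiable* if it is the same in any two monotonic, strongly exogenous models with the same positive distribution.

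**Theorem 4** (*Complete criterion for identification*)
*$PAC(e)$ is identifiable iff every record in $e$ is concordant. For a concordant record,*

$$PAC(v)=L(v)=\Pi_{H(v)}[\rho], \tag{11}$$

*which is zero if $H(v)$ is empty. For any other record and any $\varepsilon>0$, there are two such models with the same positive distribution, one with $PAC(v)<\varepsilon$ and the other with $PAC(v)>1-\varepsilon$.*

*Proof.* Monotonic models have monotone tables, so their threshold model is also monotonic. We use this fact twice below. Write $H=H(v)$.

*Sufficiency.* Let $D$ be a witness. Each $i\in D\setminus\{X\}$ has a parent in $D$ through a non-opposing edge, since reversing only opposing parents cannot reverse $V_i$. Every member of $D$ is therefore reached from $X$ by a path with no opposing edge. In particular, $X$ and $Y$ belong to $H$.

If $i\in D\cap H$ and $j\in D$ is a non-opposing parent of $i$, then $j\in H$. Thus deleting $D\setminus H$ removes only opposing parents of the remaining members, and $D\cap H$ is again a witness.

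Now let $v$ be concordant. Build $D^*\subseteq H$ in causal order, starting from $X$ and admitting $i$ iff $D^*\cap pa_i\in F_i$. All edges inside $H$ are supporting, so by induction $D^*$ contains every witness that lies in $H$. Hence $x$ is an actual cause iff $Y\in D^*$.

For $A\subseteq H\cap pa_i$, monotonicity says that $R_i(v^A)=v_i$ implies $R_i(v^\emptyset)=v_i$. Therefore $P(A\in F_i\mid v)=\rho_i(A)$. The families are independent given $v$, so $P(Y\in D^*\mid v)=\Pi_H[\rho]$. This holds in the threshold model too, which proves (11). Averaging over records identifies $PAC(e)$.

*Necessity.* Let $j\to i$ be a non-supporting edge inside $H$. By acyclicity, $i\ne X$. We describe mechanisms through the indicators $d_k$ of $V_k\neq v_k$. Variables not mentioned, including $X$, have $d_k\equiv0$. We construct two models that differ only at $i$.

Suppose first that $j\to i$ is opposing. For $k\in H\setminus\{X\}$, let $a_k$ be the product of $d_l$ over the non-opposing parents $l\in H$ of $k$. There is at least one such parent. Set $d_k=a_k$ for $k\ne i$, and put $b=1-d_j$. The mechanism of $i$ is chosen by a fair coin:

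$$M_1:\ d_i=a_i\ \text{ or }\ d_i=b;\qquad M_2:\ d_i=\min(a_i,b)\ \text{ or }\ d_i=\max(a_i,b).$$

Both models are monotonic. They have the same tables, since the minimum and maximum sum to $a_i+b$. At the record, $a_i=0$ and $b=1$, so observing $v$ selects the first alternative in each model.

In $M_1$, the set $H$ is a witness. In $M_2$, a witness containing a member of $H\setminus\{X\}$ must contain all its non-opposing parents in $H$. Since it contains $Y$, it must contain all of $H$. But then $b=0$ and $i$ is not reversed, a contradiction. So $PAC(v)$ is 1 in $M_1$ and 0 in $M_2$.

Suppose instead that $j\to i$ is unsigned. It then lies on a path from $X$ to $Y$ with no opposing edge. Let each variable on this path, other than $X$ and $i$, copy the indicator of its predecessor. In $M_1$ a fair coin chooses between $d_i=d_j$ and $d_i=1-d_j$. In $M_2$ it chooses between $d_i=0$ and $d_i=1$. Again the tables agree, and $PAC(v)$ is 1 and 0 respectively.

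In either case, replace each mechanism independently, with probability $\delta$, by a uniformly random constant. The models remain monotonic and now share a positive distribution. As $\delta\to0$, $P(v)\to1/2$, and the two values of $PAC(v)$ tend to 1 and 0.

Finally, let $e$ contain $v$, take $\delta$ small, and let $M^*$ be the common threshold model. By Theorem 2, PAC in $M^*$ is at most PAC in $M_1$ at every record. At $v$ it is strictly smaller, being at most PAC in $M_2$. Hence $PAC_{M^*}(e)<PAC_{M_1}(e)$. ∎

Eq. (11) is a path-specific quantity in the sense of [Avin et al., 2005], with the paths selected by the record. Its proof uses only the tables, not positivity, so it also applies in the settings of Sections 3.3.1 and 3.3.2. In the latter, the obstruction to identification disappears.

**Corollary 2** *If all edges are signed, then under monotonicity and strong exogeneity $PAC^\circ(e)$ is identifiable in every diagram and for every evidence. For each record, $PAC^\circ(v)=\Pi_V[\bar\rho]$.*

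*Proof.* In the subdivided diagram, every edge into a copy is supporting. A copy belongs to $H(v)$ only if its single outgoing edge is non-opposing, hence supporting. So every record is concordant, and PAC equals the lower bound of Corollary 1. ∎

**Corollary 3** (*Path rule*)
*Suppose the tables are additive, $p_i(z)=b_i+\sum_jw_{ji}z_j$, with each edge signed by its nonzero coefficient. Under strong exogeneity, the sharp lower bound on $PAC^\circ(v)$, and on $PAC(v)$ if $v$ is concordant, is*

$$\sum_{\text{paths from }X\text{ to }Y}\ \ \prod_{j\to i\text{ on the path}}\rho_i(\{j\}). \tag{12}$$

*Under monotonicity it is the exact value.*

*Proof.* Additivity gives $\bar\rho_i(A)=\sum_{j\in A}\rho_i(\{j\})$. The probabilities $\pi_i$ of being on in (10) therefore satisfy $\pi_X=1$ and $\pi_i=\sum_j\rho_i(\{j\})\pi_j$, which gives (12). For a concordant record, $\rho_i$ is likewise additive on subsets of $H(v)$, and the paths with nonzero product are exactly those inside $H(v)$. Apply (11) to the threshold model, and then Theorems 2 and 4 and Corollary 2. ∎

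Excess risk ratios thus multiply along paths and add across them. Attribution in proportion to additive contributions is common practice, for example in reconstructing chains of infection [Wallinga and Teunis, 2004]. Corollary 3 gives conditions under which such a rule bounds or identifies a probability of causation.

### 3.5 Computation

Eq. (10) can be estimated by forward sampling in any network. Eq. (8) can be estimated by sampling with one satisfiability test per sample. It can also be evaluated exactly when the moral graph has small treewidth, much as causes can be checked in decomposable deterministic models [Eiter and Lukasiewicz, 2006]. Three neighboring problems remain hard in that case, so Theorem 2 has no equally tractable analogue for them unless P = NP.

**Theorem 5** *Assume strong exogeneity. Given a tree decomposition of the moral graph of fixed width $k$, the bound $L(v)$ can be computed in $O(n)$ arithmetic operations. For a suitable fixed $k$, each of the following is NP-hard to compute:*

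*(a) the sharp lower bound on $PN(v)$;*

*(b) the sharp lower bound on $PAC(v)$, if three-valued variables are allowed;*

*(c) the sharp upper bound on $PAC(v)$.*

*Proof.* Take a rooted binary decomposition with $O(n)$ bags. Attach each variable to a bag containing it and its parents, duplicating bags so that each receives at most one variable. With $i$ goes its condition in (8), and with $Y$ also the condition $Y\in D$.

For a bag $B$, let $S_B$ be the family of intersections $D\cap B$, over all sets $D$ that satisfy the conditions attached at or below $B$. By the running intersection property, $S_B$ is a function of the children's families and the threshold attached to $B$. These are independent. The threshold matters only through its position among at most $2^k$ numbers, and $S_B$ takes at most $2^{2^{k+1}}$ values. Its law is therefore computed in a constant number of operations per bag, and $L(v)=P(S_{\rm root}\ne\emptyset)$.

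For hardness we use PRODUCT PARTITION, which is NP-hard [Ng et al., 2010]: given integers $a_1,\dots,a_m\ge2$, can they be split into two groups with equal products? In both constructions $X$ is a fair coin and the treewidth is bounded.

*(a)* Give $X$ children $N_1,\dots,N_m$, with $P(N_i=1\mid x)=(a_i+1)/(2a_i)$ and $P(N_i=1\mid x')=1/2$. Let $A_0$ and $B_0$ indicate $X=x'$, and set

$$A_i=A_{i-1}\wedge[N_i=0],\qquad B_i=B_{i-1}\wedge[N_i=1],\qquad Y=\neg(A_m\vee B_m).$$

The record has $X=x$ and all $N_i=1$. Given the record, let $t_i$ be the probability that $N_i$ would be 0 under $x'$. By the Fréchet bounds, the $t_i$ range independently over the intervals $[1/(a_i+1),\,a_i/(a_i+1)]$, and

$$PN(v)=\prod_it_i+\prod_i(1-t_i).$$

This is multilinear, so its minimum is attained at endpoints and equals

$$\min_I\Big(\prod_{i\in I}a_i+\prod_{i\notin I}a_i\Big)\Big/\prod_i(a_i+1).$$

The minimal numerator equals $2\sqrt{\prod_ia_i}$ iff an equal split exists.

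*(b)* Keep the same gates. Under $x$, let $N_i=2$ with probability $(a_i+1)/(2a_i)$ and $N_i=0$ otherwise. Under $x'$, let $N_i$ be uniform on $\{0,1\}$. Record all $N_i=2$. Holding any $N_i$ at 2 disables both chains, and holding a gate at 0 cannot help. So $PAC(v)=PN(v)$, with the same expression and ranges as in (a).

*(c)* We may assume that $\prod_i a_i$ is a square. Append its square root to the list. The new list splits into three groups with equal products iff the old list splits into two.

The record is all zeros. Let $U_1,U_2$ copy $X$, and call their three nonzero configurations $c_1,c_2,c_3$. Let $G_1,G_2,G_3$ be zero when $X=0$ and fair coins when $X=1$. Let each $N_i$ have parents $U_1,U_2$. It is zero at $(0,0)$, and zero with probability $\nu_i=(a_i+1)/(2a_i+1)$ at each $c_j$. A chain of gates computes $\bigvee_iN_i$. Finally, $Y=1$ iff this disjunction holds and, for some $j$, $G_j=1$ and $(U_1,U_2)$ is a nonzero configuration other than $c_j$.

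Let $\mu_{ij}$ be the probability that $N_i$ responds with zero to both nonzero configurations other than $c_j$. Let $\mu_i$ be the probability that it responds with zero to all three. Every $c_j$ can be produced by holding one or none of $U_1,U_2$, so

$$1-PAC(v)=\frac18+\frac18\sum_{j}\prod_i\mu_{ij}+\frac12\prod_i\mu_i .$$

The Bonferroni inequalities give $\mu_{ij}\ge2\nu_i-1$ and $\sum_j\mu_{ij}\ge3\nu_i-1$. Hence $(2a_i+1)(\mu_{i1},\mu_{i2},\mu_{i3})$ dominates a convex combination of permutations of $(a_i,1,1)$.

Each permutation is attainable with $\mu_i=0$. For the first, give the zero sets $\{c_2,c_3\}$, $\{c_1,c_3\}$, $\{c_1,c_2\}$, $\{c_1\}$ probabilities proportional to $a_i$, $1$, $1$, $a_i-1$. By multilinearity,

$$\max PAC(v)=\frac78-\frac{\min\sum_{j}\prod_{i\in I_j}a_i}{8\prod_i(2a_i+1)},$$

where the minimum is over splits into three groups $I_1,I_2,I_3$. It equals $3(\prod_ia_i)^{1/3}$ iff an equal split exists. ∎

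### 3.6 Summary of results

Table 1 collects the results. The first two rows assume no missing edges. Their lower bounds, like $L$, remain valid when variables are added to the model. The upper bounds and point values refer to the variables actually modeled.

Table 1: What the data determine about PAC.

| Assumptions | Data | Conclusion |
|---|---|---|
| Causal order only | Nonexperimental and all experiments | Sharp lower and upper bounds, Eq. (5) |
| Exogeneity | Nonexperimental | Sharp lower and upper bounds, Eq. (5) |
| Independent mechanisms given $X=x$ | Nonexperimental and one experiment | Sharp lower bound $L$, with corrected ratios |
| Strong exogeneity | Nonexperimental | Sharp lower bound $L$ |
| Strong exogeneity and monotonicity | Nonexperimental | $PAC=L$ for concordant records; not identifiable otherwise |

## 4 Example 1: Legal Responsibility under Preemption

A patient took drug $x$, suffered liver injury $m$, and died ($y$). Most people who go without $x$ take a substitute $b$, which is also dangerous. This patient did not take it. Suppose that $M$ and $B$ are independent given $X$, and that the hypothetical frequencies are

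$$P(m\mid x)=0.5,\quad P(m\mid x')=0.1,\quad P(b\mid x)=0.1,\quad P(b\mid x')=0.7,$$

$$P(y\mid X,M,B)=0.01+0.02X+0.07M+0.08B .$$

The manufacturer points out that the death rate is $0.073$ both with and without the drug. The relative risk is 1, and the two-variable lower bound on PN is zero. Adjusting for $M$ and $B$ at the patient's values raises the relative risk only to $0.10/0.08=1.25$.

Consider instead actual causation for the record $v=(x,m,b',y)$, which has $P(v\mid x)=0.045$. Under exogeneity, the best strategy in (4) leaves $M$ alone and holds $B$ at $b'$. The resulting death rate is $0.017$, so

$$PAC(v)\ge\frac{0.045-0.017}{0.045}\approx0.62 .$$

Under strong exogeneity we can use the path rule. The edge $B\to Y$ is opposing, so $H(v)=\{X,M,Y\}$ and the record is concordant. The local ratios are $\rho_Y(\{X\})=0.2$, $\rho_M(\{X\})=0.8$ and $\rho_Y(\{M\})=0.7$. Hence

$$PAC(v)\ge0.2+0.8\times0.7=0.76 .$$

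This value is unchanged if the missing edge $M\to B$ is allowed. With two variables, Tian and Pearl found that strong exogeneity does not improve on exogeneity. With intermediate stages it does.

Under monotonicity, $PAC(v)=0.76$ exactly. If only $x$ and $y$ were known, all four possible records would be concordant, and averaging (12) would give $PAC(x,y)=48/73\approx0.66$.

The same assumptions do not settle the but-for question. In the threshold model,

$$PN(v)=\tfrac13(0.76)+\tfrac23(0.8)(0.1)\approx0.31 .$$

Now keep the mechanisms of $M$ and $B$, and let $R_Y$ be the constant 1, $X$, $M$ or $B$ with probabilities $0.01$, $0.02$, $0.07$ and $0.08$, and the constant 0 otherwise. This model is monotonic and has the same tables, but it gives $PN(v)=0.76$. No amount of such data can tell whether the drug was more likely than not necessary for the death. The data do establish that it was more likely than not an actual cause.

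## 5 Example 2: Choosing the Contingency

One might hope to bound PAC by trying each set $W$ in a separate experiment and keeping the best result. This loses information.

Let the order be $X,M_1,M_2,Y$, with no confounding, and suppose that under $x$ the record $v$ occurs with certainty. Experiments show that under $x'$, $M_1$ is reversed half the time and $M_2$ always. They also show that under $x'$, $Y$ is reversed with probability 1 if both mediators are reversed, $1/2$ if neither is, and 0 otherwise.

The four choices $W=\emptyset,\ \{M_1\},\ \{M_2\},\ \{M_1,M_2\}$ reverse $Y$ with probabilities $1/2$, $0$, $1/4$ and $1/2$. None shows that causation is more likely than not. The recursion (4) instead holds $M_2$ exactly when $M_1$ fails to respond, and gives

$$PAC(v)\ge\tfrac12\cdot1+\tfrac12\cdot\tfrac12=\tfrac34 .$$

Different individuals need different contingencies, and the sharp bound accounts for this.

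## 6 Conclusion

The probability of actual causation can be bounded sharply from frequency data, and it is identifiable under monotonicity in cases where the probability of necessity is not. The reason is structural. Holding variables fixed makes causation an increasing function of each mechanism's responsiveness, and each witness consults a mechanism only once. The threshold model is then the least favorable one for every claim of causation. An attribution computed in that model is therefore conservative even when the true mechanisms have quite a different form.

The results have limits. They concern binary variables and population frequencies. For a fixed set of variables under strong exogeneity, we give no formula for the sharp upper bound, and Theorem 5 shows that computing it is NP-hard. Sharp bounds for diagrams that combine missing edges with unrestricted confounding remain open. So do sharp bounds for the two earlier Halpern–Pearl definitions, for which our lower bounds are valid but may be improvable.
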